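# Density Estimation in Populations Defined by a Variable Measured With Normal Error

Claude

*Autonomous unpublished manuscript*

We study the density of an outcome within a category, such as a tertile, of an exposure that is observed with normal error of known covariance. Estimators based on membership probabilities can be inconsistent unless the outcome distribution is constant within categories. We drop that assumption. For a regular exposure density with normal-type or heavier tails, a category of finite perimeter, and a convex class of smooth outcome densities, we find the minimax mean integrated squared error exactly to first order. It is a squared weighted perimeter divided by $\log n$. For a scalar exposure with a smooth density, we also find the exact risk when the dependence on the exposure has $k$ bounded derivatives. Under normal-type tails these risks involve an explicit covariance strictly smaller than the error covariance, so the data resolve frequencies beyond the usual deconvolution cutoff. Finally, when a scalar normal exposure acts through a normal latent index, the minimax rate over a Sobolev ball is a power of $n$. We find the exponent, and hence the threshold above which the error-free rate is retained.

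KEY WORDS: Categorization; Deconvolution; Differential misclassification; Errors in variables; Minimax risk.

## 1. INTRODUCTION

Suppose that a population is divided into groups by an exposure $X\in\mathbb R^d$, and that we want the density of a real outcome $S$ in one of the groups. The exposure is never seen. The data are $n$ independent copies of $(S,W)$, where

$$W=X+U,\qquad U\sim \mathrm{Normal}(0,\Sigma),\qquad U\text{ is independent of }(X,S). \tag{1}$$

Let $p$ be the density of $X$, and let $f(\cdot|x)$ be the density of $S$ given $X=x$. For a category $A$ with $P_A=\mathrm{pr}(X\in A)$, the target is

$$f_A(s)=P_A^{-1}\int_A f(s|x)p(x)\,dx .$$

This is the problem that motivated Ma, Hart, and Carroll (2011). In their application $S$ is body mass index, $X$ is log usual energy intake, and the categories are its tertiles. They computed the membership probabilities $q_j(W)$ and took $S$ given $W$ to have the mixture density $\sum_jq_j(W)f_j$. In that model their least squares kernel estimator has mean squared error of order $n^{-4/5}$. Yu, Li, and Qin (2019) studied a likelihood method in the same model, and Fan, Ke, and Shi (2026) obtained minimax rates for a grouped version with unknown mixing weights.

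Under (1), however, the mixture model is a strong restriction. Let $j(x)$ be the category of $x$. The model says that $\{f(s|x)-f_{j(x)}(s)\}p(x)$ has zero convolution with a normal density, and so it holds only if $f(\cdot|x)$ is almost everywhere constant within each category. Body mass would have to depend on intake only through jumps at the two cut points. Epidemiologists know this difficulty as differential misclassification (Flegal, Keyl, and Nieto 1991). Blas Achic et al. (2018) corrected for it with a parametric outcome model. We ask what can be learned about $f_A$ without either kind of model.

We give three answers. Each assumes that the $f(\cdot|x)$ lie in a convex class of Sobolev-smooth densities and that $p$ is regular, with normal-type or heavier tails. The precise conditions are in the Appendix.

First, suppose that the dependence on $x$ is unrestricted and that $A$ has finite perimeter. Then the minimax mean integrated squared error (MISE) is asymptotic to

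$$\left\{\frac{\pi D}{4P_A}\int_{\partial A}(\nu^{\mathrm T}\Sigma_*\nu)^{1/2}\,p\,d\mathcal H^{d-1}\right\}^2\frac1{\log n}.$$

Here $D$ is the diameter of the class, $\nu$ is the unit normal, $\mathcal H^{d-1}$ is surface measure, and $\Sigma_*$ is given in (4). The matrix $\Sigma_*$ equals $\Sigma$ when the tails of $p$ are heavier than normal. It is strictly smaller when they are of normal type.

Second, for scalar $X$ and smooth $p$, we find the exact risk when $f(\cdot|x)$ has $k$ bounded derivatives in $x$. We do this both for $f_A$ and for the conditional density at a point.

Third, for scalar normal $X$, suppose that $S$ depends on $X$ only through a normal index that is imperfectly correlated with it. The minimax rate is then a power of $n$, with an explicit exponent. This identifies conditions under which the rate $n^{-4/5}$ survives without the mixture assumption.

Logarithmic rates under normal error are well known for densities (Carroll and Hall 1988), regression functions (Fan and Truong 1993), and distribution functions (Hall and Lahiri 2008). So are polynomial rates for very smooth targets (Butucea and Comte 2009). Efromovich (1997) and Butucea and Tsybakov (2008) obtained sharp constants in density deconvolution. Those constants correspond to the frequency cutoff $\xi^{\mathrm T}\Sigma\xi\approx\log n$, for classes that impose no normal tail bound. To our knowledge, the wider cutoff determined by $\Sigma_*$, the exact risks, and the exponent found here are new.

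We use several existing ideas. Matching linear estimators with two-point bounds follows Donoho and Liu (1991). The diagonalization in Lemma 1 is Mehler's formula, which Zhu et al. (1998) used similarly for Gaussian processes. The gain from light tails is related to stable extrapolation of entire functions (Batenkov, Demanet, and Mhaskar 2019).

Section 2 constructs the estimators and Section 3 states their properties. Section 4 evaluates the formulas for tertiles, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2. ESTIMATION

### 2.1 Basic Estimator

Write $\|\cdot\|$ for the Lebesgue $L_2$ norm and $v^{\mathrm{ft}}$ for the Fourier transform of $v$. The *spectrum* of $v$ is the support of $v^{\mathrm{ft}}$, in the sense of distributions. Each $f(\cdot|x)$ belongs to a convex class $\mathcal F$ of densities with Sobolev smoothness $\beta$ and $L_2$ diameter $D$.

Let $K(s)=\sin(s)/(\pi s)$ and $K_h=K(\cdot/h)/h$. For a weight function $\psi$, define

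$$T(\psi,h)(s)=n^{-1}\sum_{i=1}^n\psi(W_i)K_h(s-S_i),\qquad \bar\psi(x)=E\psi(x+U).$$

The mean of $T$ is $K_h*E\{\bar\psi(X)f(\cdot|X)\}$. Its integrated variance is at most $\|K_h\|^2E\psi^2(W)/n$. Therefore

$$E\big\|T(\psi,h)-E\{\bar\psi(X)f(\cdot|X)\}\big\|^2\le C\left[\frac{E\psi^2(W)}{nh}+h^{2\beta}\{E|\bar\psi(X)|\}^2\right]. \tag{2}$$

Our basic estimator is

$$\widehat f_A=\text{the }L_2\text{ projection of }\ \frac{T(\psi,h)}{n^{-1}\sum_i\psi(W_i)}\ \text{ onto the closure of }\mathcal F. \tag{3}$$

If the denominator vanishes, we take any member of $\mathcal F$. The aim is to make $\bar\psi$ close to the indicator $1_A$ while keeping $E\psi^2(W)$ well below $n$.

The equal-weight estimator of Ma, Hart, and Carroll has the same limit as $T(\psi,h)$ with $\psi$ the $j$th entry of $\{E(\mathbf q\mathbf q^{\mathrm T})\}^{-1}\mathbf q(W)$. This weight is bounded, so $\bar\psi$ is continuous and cannot equal $1_A/P_A$ almost everywhere. That estimator is therefore inconsistent for some choices of $f(\cdot|x)$, including choices that are smooth in $x$.

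### 2.2 Choice of Weights

For $a>0$, put $\theta(a)=\operatorname{arcosh}(1+a)$. For a nonnegative definite matrix $\Omega$, define

$$\kappa(a)=\frac{\theta(a)\tanh\theta(a)}{2a},\quad \kappa(0)=1,\qquad \Sigma_*(\Omega)=\Sigma^{1/2}\,\kappa(\Sigma^{1/2}\Omega\Sigma^{1/2})\,\Sigma^{1/2}, \tag{4}$$

where $\kappa$ acts on eigenvalues. The function $\kappa$ is continuous. Also $\kappa(a)<1$ for $a>0$, because $\theta\tanh\theta<\theta^2<2(\cosh\theta-1)$.

Let $p_0$ be a working $\mathrm{Normal}(0,\Omega_0^{-1})$ density for $X$, let $p_U$ be the error density, and put $p_{0W}=p_0*p_U$. Define $B:L_2(dx)\to L_2(p_{0W})$ by

$$Bg=\{(gp_0)*p_U\}/p_{0W}.$$

This is $E\{g(X)|W\}$ under the working density. Its adjoint is $B^*\psi=p_0\bar\psi$. It matters that the domain carries Lebesgue measure: taking $L_2(p_0)$ instead leads to the usual Hermite polynomial expansion, which is a different basis.

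**Lemma 1.** There are a constant $c_0>0$ and a positive definite quadratic form $V$ such that

$$B^*B=c_0e^{-L},\qquad L=-\nabla^{\mathrm T}\Sigma_*(\Omega_0)\nabla+V(x).$$

The eigenfunctions of $L$ are products of rescaled Hermite functions. Let $\Pi_\Lambda$ project onto those with eigenvalue at most $\Lambda$. To make $\bar\psi$ close to a given bounded function $u$, we use

$$\psi=B(B^*B)^{-1}\Pi_\Lambda(up_0). \tag{5}$$

This is a finite sum, and by Lemma 1,

$$\bar\psi=\Pi_\Lambda(up_0)/p_0,\qquad \int\psi^2p_{0W}\le c_0^{-1}e^{\Lambda}\|up_0\|^2. \tag{6}$$

In (3) we take $u$ to be a smoothed version of $1_A$, with $\Lambda$ slightly below $\log n$. When the exposure has heavy tails, we use ordinary Fourier deconvolution in place of (5).

## 3. ASYMPTOTIC PROPERTIES

Condition C1 requires that

$$\log p(x)=-x^{\mathrm T}\Omega x/2+o(|x|^2),$$

with $\Omega$ positive definite or zero. Normal densities and finite mixtures of univariate normals are of the first kind. Logistic densities, and $t$ densities with more than two degrees of freedom, are of the second.

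Write $\Sigma_*=\Sigma_*(\Omega)$ and $\mathcal E_\tau=\{\xi:\xi^{\mathrm T}\Sigma_*\xi\le\tau^2\}$. We call a quantity *negligible* if it is $O(\tau^{-N})$ for every $N$ as $\tau\to\infty$.

Our first result says that $n$ observations resolve the frequencies with $\xi^{\mathrm T}\Sigma_*\xi<\log n$ and, to first order, no others.

**Theorem 1.** Assume C1 and fix $\epsilon\in(0,1)$.

(a) Let $u_\tau$ be real functions with spectrum in $\mathcal E_\tau$ and with $\|u_\tau\|_\infty$ bounded by a polynomial in $\tau$. For each $N$ there are weights $\psi_\tau$ such that, for large $\tau$,

$$E|\bar\psi_\tau(X)-u_\tau(X)|=O(\tau^{-N}),\qquad E\psi_\tau^2(W)\le e^{(1+\epsilon)\tau^2}.$$

The weights depend on $p$ only through $\Omega$. The bounds are uniform over functions obeying the same polynomial bound.

(b) Let $v_\tau$ be uniformly bounded real functions with a common compact support, and let $\sup_{\mathcal E_\tau}|v_\tau^{\mathrm{ft}}|$ be negligible. Then there are functions $w_\tau$ with $\|w_\tau\|_\infty$ negligible such that $g_\tau=v_\tau/p-w_\tau$ satisfies, for large $\tau$,

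$$E\big[E\{g_\tau(X)|W\}^2\big]\le e^{-(1-\epsilon)\tau^2}.$$

Under C4, the supremum norm of each derivative of $w_\tau$ is also negligible.

For a class $\mathcal M$ of measurable conditional densities, let

$$R_n(\mathcal M)=\inf_{\widehat f}\sup_{\mathcal M}E\|\widehat f-f_A\|^2.$$

The infimum is over all estimators, which may use $p$, $\Sigma$, and $A$. Let $\mathcal M_0$ consist of all conditional densities with $f(\cdot|x)\in\mathcal F$ for every $x$. Define

$$\mathrm{Per}(A)=\int_{\partial^*A}(\nu^{\mathrm T}\Sigma_*\nu)^{1/2}\,p\,d\mathcal H^{d-1},$$

where $\partial^*A$ is the reduced boundary and $\nu$ is the inner unit normal. For an interval, this is $\Sigma_*^{1/2}$ times the sum of $p$ over the finite endpoints.

**Theorem 2.** Under C1–C3,

$$\lim_{n\to\infty}(\log n)\,R_n(\mathcal M_0)=\left\{\frac{\pi D\,\mathrm{Per}(A)}{4P_A}\right\}^2 .$$

For each $\epsilon>0$, an estimator of the form (3) attains this limit within a factor $1+\epsilon$. Its weights depend on $p$ only through $\Omega$.

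When $p$ is unknown, so are the cut points of its quantile groups. Estimating them costs nothing to first order.

**Corollary 1.** Assume C1 and C2 with $d=1$. Let $A\ne\mathbb R$ be the interval between two quantiles of $X$ with given distinct levels. The upper bound in Theorem 2 is then attained, within a factor $1+\epsilon$, by an estimator that uses only the data, the levels, $\Sigma$, $\Omega$, and $\mathcal F$.

*Remark 1.* The cutoff $\xi^{\mathrm T}\Sigma\xi\approx\log n$ is thus optimal when $\Omega=0$, but can be exceeded for a normal exposure. If a scalar normal exposure has the same variance as the error, then $\Sigma_*\approx0.57\,\Sigma$.

*Remark 2.* Suppose that subjects have different fixed numbers of replicate measurements, at most $m$, and that a fixed positive fraction have exactly $m$. Then Theorem 2 holds with $\Sigma/m$ in place of $\Sigma$. For the upper bound, use only those subjects. For the lower bound, give every subject $m$ replicates, whose mean is sufficient.

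For the remaining results $d=1$ and $\sigma_*^2=\Sigma_*$. The category $A$ is a finite union of intervals, and $1_A$ jumps at $t_1<\dots<t_J$, where $J\ge1$.

For an integer $k\ge1$ and $M>0$, let $\mathcal M_k(M)\subset\mathcal M_0$ contain the models in which the map $x\mapsto f(\cdot|x)\in L_2$ has $k-1$ derivatives, the last being Lipschitz with constant $M$. The Favard constants are

$$\mathsf K_m=\frac4\pi\sum_{j\ge0}\frac{(-1)^{j(m+1)}}{(2j+1)^{m+1}},\qquad \mathsf K_1=\frac\pi2,\quad \mathsf K_2=\frac{\pi^2}8,\quad \mathsf K_3=\frac{\pi^3}{24}.$$

**Theorem 3.** Under C1, C2, and C4,

$$R_n\{\mathcal M_k(M)\}\sim\left\{\frac{M\mathsf K_{k+1}}{P_A}\sum_{i=1}^Jp(t_i)\right\}^2\left(\frac{\sigma_*^2}{\log n}\right)^{k+1}.$$

Over the same class, the minimax MISE for estimating $f(\cdot|t)$ at a fixed point $t$ is asymptotic to $(M\mathsf K_k)^2(\sigma_*^2/\log n)^k$.

*Remark 3.* The second statement is the conditional density form of the regression problem of Fan and Truong (1993). The proofs of Theorems 2 and 3 also apply to a binary outcome, with $S_i$ in place of $K_h(\cdot-S_i)$ and with $\mathcal F=[0,1]$. They then give the exact minimax mean squared error for a disease risk.

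No finite amount of smoothness in $x$ restores a polynomial rate, but a limit on the strength of the association does. Standardize a normal exposure so that $X\sim\mathrm{Normal}(0,1)$, and let $r=1/(1+\Sigma)$ be the reliability of $W$. For $b\in(0,1)$, put

$$Z=b^{1/2}X+(1-b)^{1/2}X',$$

where $X'$ is standard normal and independent of $(X,U)$. Let $\mathcal L(b)$ be the class of models in which $S$, given $(X,X',U)$, has a density $f^\circ(\cdot|Z)\in\mathcal F$. The dependence of $f^\circ$ on $Z$ is arbitrary. For example, a normal linear regression of $S$ on $X$ with squared correlation below $b$ has this form when $\mathcal F$ is large enough. Define

$$\gamma=\frac{2\operatorname{artanh}\big\{(1-b)/\sqrt{1-r^2b^2}\big\}}{\operatorname{arcosh}\{1/(rb)\}}\in(0,1). \tag{7}$$

**Theorem 4.** Let $X$ be standard normal, let $r,b\in(0,1)$ be known, and let $\mathcal F$ be the full Sobolev ball in C2, with $\beta$ a positive integer. Then

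$$R_n\{\mathcal L(b)\}\asymp n^{-2\beta/(2\beta+1)}\quad\text{if }\gamma>\frac{2\beta}{2\beta+1},$$

and $R_n\{\mathcal L(b)\}=n^{-\gamma+o(1)}$ otherwise.

The estimator that attains these rates is a sum of terms $T(\psi_k,h_k)$, with a separate bandwidth for each Hermite function. It is given in (A.9).

## 4. THE NUTRITION EXAMPLE

Ma, Hart, and Carroll (2011) modeled log usual intake as normal with variance $\sigma_x^2$, and the error as normal with variance $\sigma_u^2$. The standardized tertile cut points are $\pm0.4307$, where the standard normal density is $0.3636$. For either outer tertile, Theorem 2 gives

$$\lim_{n\to\infty}(\log n)R_n(\mathcal M_0)\approx0.734\,D^2\,a\,\kappa(a),\qquad a=\sigma_u^2/\sigma_x^2 .$$

The middle tertile has two boundary points, so its risk is four times as large.

*Table 1. Values of (4) and (7) for a normal exposure*

| Reliability $r$ | $\sigma_*^2/\sigma_u^2$ | $\gamma$ at $b=0.2$ | $\gamma$ at $b=0.5$ |
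|---|---|---|---|
| 4/5 | 0.83 | 0.90 | 0.78 |
| 1/2 | 0.57 | 0.74 | 0.55 |
| 1/3 | 0.42 | 0.65 | 0.45 |

Take $\beta=2$ and $b=0.2$. By Theorem 4 and Table 1, the rate $n^{-4/5}$ is attainable at reliability $4/5$. At reliability $1/2$ no estimator attains it uniformly over the class.

## 5. DISCUSSION

Replacing a mismeasured exposure by its categories does not avoid deconvolution. Without a restriction on the association, the difficulty is concentrated on the boundary of the category, and the tails of the exposure determine how sharply that boundary can be resolved.

Our results assume normal error with known covariance. Condition C1 excludes bounded exposures and exposures whose two tails have different normal exponents. The estimators in Theorems 3 and 4 use $p$ and the parameters of the class, and below the threshold Theorem 4 determines only the exponent. Finally, expansions in $\log n$ converge slowly. We have not studied how much of the gain from $\Sigma_*$ is available at moderate sample sizes.

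## APPENDIX

### A.0 List of Regularity Conditions

C1. $\Sigma$ is known and positive definite. The density $p$ is positive and continuously differentiable, $E|X|^2<\infty$, and $|\nabla\log p(x)|\le C(1+|x|)$. As $|x|\to\infty$, $\log p(x)=-x^{\mathrm T}\Omega x/2+o(|x|^2)$, where $\Omega$ is positive definite or zero.

C2. $\mathcal F$ is convex, has $L_2$ diameter $D>0$, and is contained in the Sobolev ball of densities on $\mathbb R$ with $\int|t|^{2\beta}|f^{\mathrm{ft}}(t)|^2dt\le Q$, for some $\beta,Q>0$.

C3. $A$ is a Borel set of locally finite perimeter, $0<P_A<1$, and $\mathrm{Per}(A)<\infty$.

C4. $p$ is infinitely differentiable, and every derivative of $\log p$ grows at most polynomially.

We use the following known facts.

**F1.** For $L$ as in Lemma 1, every Schwartz seminorm of $v$, and hence $\|v\|_1$, is at most $C\|L^mv\|$ for some $m$ (Reed and Simon 1980, appendix to sec. V.3). The normalized Hermite functions are uniformly bounded (Cramér's inequality).

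**F2.** For each $m\ge1$ there is a real function $F_m$ with spectrum in $[-1,1]$ such that

$$\int|x_+^{m-1}/(m-1)!-F_m(x)|\,dx=\mathsf K_m .$$

This is classical Favard–Krein theory; see Vaaler (1985) for $m=1$ and Littmann (2005) in general. By the Paley–Wiener–Schwartz theorem, all derivatives of $F_m$ grow at most polynomially. Let $\mathsf s_0=\operatorname{sign}\sin$, and let $\mathsf s_m$ be its $m$th periodic antiderivative with mean zero. Then $\mathsf s_m$ has extreme values $\pm\mathsf K_m$, and $\mathsf s_1(0)=-\pi/2$.

**F3.** Let $A$ have locally finite perimeter. The distributional gradient of $1_A$ is $\nu\,\mathcal H^{d-1}$ restricted to $\partial^*A$. At each $x\in\partial^*A$, $1_A(x+z/\tau)\to1\{z^{\mathrm T}\nu(x)>0\}$ locally in $L_1(dz)$. On almost every line in a given direction, $1_A$ is equivalent to a step function with locally finitely many jumps. These occur at the points of $\partial^*A$, with orientation given by $\nu$. See Ambrosio, Fusco, and Pallara (2000, thms. 3.59 and 3.108).

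Under a linear change of $X$, the matrix $\Sigma_*$ transforms as a covariance and $\mathrm{Per}(A)$ is unchanged. In the proofs of Theorems 1–3 and Corollary 1 we therefore take $\Sigma_*=I$. The letters $C$ and $c$ denote positive constants that may change from line to line.

### A.1 Proofs of Lemma 1 and Theorem 1

*Lemma 1.* After a linear change of variables, $\Sigma=I$ and $\Omega_0$ is diagonal. The operator then factors over coordinates, so take $d=1$ and $\Omega_0=a$.

The kernel of $B^*B$ is the joint density of two conditionally independent draws of $X$ given $W$ under the working model. These are normal with variance $1/a$ and correlation $1/(1+a)=1/\cosh\theta$. The kernel is thus proportional to

$$\exp\left[-\frac{\omega}{2\sinh\theta}\{(x^2+x'^2)\cosh\theta-2xx'\}\right],\qquad\omega=a\coth\theta. \tag{A.1}$$

By Mehler's formula, (A.1) is proportional to the kernel of

$$\exp\{-(\theta/2\omega)(-\partial^2+\omega^2x^2)\}.$$

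Since $\theta/(2\omega)=\kappa(a)$, the lemma follows. ∎

*A localization estimate.* Put $q(\xi)=\xi^{\mathrm T}\Sigma_*(\Omega_0)\xi$. For a fixed Schwartz function $\chi$, let $\chi_\xi(x)=\chi(x)e^{i\xi^{\mathrm T}x}$. Conjugating $L-q(\xi)$ by $e^{i\xi^{\mathrm T}x}$ gives $L-2i\xi^{\mathrm T}\Sigma_*(\Omega_0)\nabla$, which has degree one in $\xi$. Hence, for every $N$,

$$\|\{L-q(\xi)\}^N\chi_\xi\|\le C_N(1+|\xi|)^N.$$

Fix $\delta\in(0,1)$ and $N\ge m$. If $q(\xi)\le(1-\delta)\Lambda$, then $\lambda-q(\xi)\ge\delta\lambda$ for all eigenvalues $\lambda>\Lambda$. If $\Lambda\le(1-\delta)q(\xi)$, then $q(\xi)-\lambda\ge\delta q(\xi)$ for all $\lambda\le\Lambda$. For $\Lambda\ge1$, the spectral theorem now gives

$$\|L^m(I-\Pi_\Lambda)\chi_\xi\|\le C\Lambda^{m-N/2}\quad\text{if }q(\xi)\le(1-\delta)\Lambda, \tag{A.2}$$

$$\|L^m\Pi_\Lambda\chi_\xi\|\le C|\xi|^{2m-N}\quad\text{if }\Lambda\le(1-\delta)q(\xi). \tag{A.3}$$

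*Theorem 1(a).* Let $\zeta$ be a real, even Schwartz function with $\zeta(0)=1$ and spectrum in the unit ball. Replace $u_\tau(x)$ by $u_\tau(x)\zeta(x/\tau^{N'})$. The change is at most $C\|u_\tau\|_\infty|x|\tau^{-N'}$, which is $O(\tau^{-N})$ in $L_1(p)$ for large $N'$. We may therefore assume that

$$u_\tau(x)=\int_{|\xi|\le\tau+1}c_\tau(\xi)e^{i\xi^{\mathrm T}x}d\xi,$$

with $\int|c_\tau|$ polynomially bounded.

If $\Omega=0$, then $\Sigma=I$. Take $\psi_\tau(w)=\int c_\tau(\xi)e^{|\xi|^2/2+i\xi^{\mathrm T}w}d\xi$. Then $\bar\psi_\tau=u_\tau$, and $\psi_\tau^2$ is at most a polynomial times $e^{(\tau+1)^2}$.

If $\Omega$ is positive definite, take $\Omega_0=(1-\eta)\Omega$ and $\Lambda=(1+\epsilon/2)\tau^2$, and define $\psi_\tau$ by (5). By C1, $p\le Cp_0$, so the density $p_W$ of $W$ is at most $Cp_{0W}$. The second-moment bound follows from (6), and so does

$$E|\bar\psi_\tau(X)-u_\tau(X)|\le C\|(I-\Pi_\Lambda)(u_\tau p_0)\|_1 .$$

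For small $\eta$ the matrix $\Sigma_*(\Omega_0)$ is close to $I$. Thus (A.2), with $\chi=p_0$, applies to all $|\xi|\le\tau+1$ when $\tau$ is large. Integrating it against $|c_\tau|$ and using F1 shows that the right side is negligible.

*Theorem 1(b).* Take $\Omega_0=\Omega+\eta I$ and $\Lambda=(1-\epsilon/2)\tau^2$. Choose $\eta$ so small that (A.3) applies to all $|\xi|\ge\tau$. By C1, $p_0/p\le Ce^{-c|x|^2}$, and so $p_{0W}\le Cp_W$.

Choose $\chi\in C_c^\infty$ equal to $1/p_0$ on the common support of the $v_\tau$. Because $\Pi_\Lambda$ has finite rank, Parseval's identity gives

$$y_\tau:=\Pi_\Lambda(v_\tau/p_0)=(2\pi)^{-d}\int v_\tau^{\mathrm{ft}}(\xi)\,\Pi_\Lambda\chi_\xi\,d\xi .$$

On $|\xi|\le\tau$, the transform is negligible and $\|L^m\Pi_\Lambda\chi_\xi\|\le\Lambda^m\|\chi\|$. On $|\xi|>\tau$, the transform is bounded and (A.3) applies. By F1, every Schwartz seminorm of $y_\tau$ is negligible.

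Set $w_\tau=y_\tau p_0/p$. This is uniformly negligible. Under C4 all derivatives of $p_0/p$ are bounded, so the derivatives of $w_\tau$ are negligible too. Finally, $g_\tau p=p_0(I-\Pi_\Lambda)(v_\tau/p_0)$, and therefore

$$E\big[E\{g_\tau(X)|W\}^2\big]=\int\frac{\{(g_\tau p)*p_U\}^2}{p_W}\le C\|B(I-\Pi_\Lambda)(v_\tau/p_0)\|^2_{L_2(p_{0W})}\le Ce^{-\Lambda}.$$

This proves (b). ∎

### A.2 A Two-Point Bound

Consider a target $\int f(\cdot|x)\,\ell(dx)$, where $\ell$ is a probability measure. Choose distinct $f_0,f_1\in\mathcal F$, and put $\bar f=(f_0+f_1)/2$ and $\Delta=(f_1-f_0)/2$. If $|g|\le1$, the densities $\bar f\pm g(x)\Delta$ lie in $\mathcal F$.

With $\tilde g(W)=E\{g(X)|W\}$, the corresponding densities of $(S,W)$ are $p_W(\bar f\pm\tilde g\Delta)$. Since $|\Delta|\le\bar f$, each has chi-squared divergence at most $E\tilde g^2$ from $p_W\bar f$.

If $nE\tilde g^2\to0$, the total variation distance between the two sample distributions therefore tends to zero. The two targets differ by $2\Delta\int g\,d\ell$. The inequality $\|t-a\|^2+\|t-a'\|^2\ge\|a-a'\|^2/2$ then shows that every estimator has maximum risk at least

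$$\{1-o(1)\}\,\|\Delta\|^2\Big(\int g\,d\ell\Big)^2 \tag{A.4}$$

over any class containing the two models.

### A.3 Proof of Theorem 2

*A kernel.* Fix $\epsilon\in(0,1)$. We first find $F$ such that $F'$ is even and Schwartz with spectrum in $[-1,1]$, and such that $\rho=1_{(0,\infty)}-F$ satisfies $\|\rho\|_1\le\pi/2+\epsilon$.

Symmetrize $F_1$ from F2 so that $F_1-1/2$ is odd. Dilate it slightly, so that its spectrum lies strictly inside $[-1,1]$. Let $F_0$ be the integral from $-\infty$ of an even Schwartz function with integral one and spectrum in $[-1/2,1/2]$. Then $F_1-F_0$ is odd and integrable, and it has bounded derivatives of all orders. For small $\eta$, and with $\zeta$ as in A.1, the function

$$F=F_0+(F_1-F_0)\zeta(\eta\,\cdot)$$

has the required properties. Since $F$ is entire and nonconstant, $\rho\ne0$ almost everywhere.

Define $\Psi$ on $\mathbb R^d$ by $\Psi^{\mathrm{ft}}(\xi)=(F')^{\mathrm{ft}}(|\xi|)$. A smooth even function is a smooth function of the square of its argument, so $\Psi$ is a radial Schwartz function. Its spectrum lies in the unit ball, and each of its one-dimensional marginals is $F'$. Put

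$$u_\tau(x)=\int\Psi(z)1_A(x-z/\tau)\,dz,\qquad\rho_\tau=1_A-u_\tau .$$

We claim that

$$\tau E|\rho_\tau(X)|\to\|\rho\|_1\,\mathrm{Per}(A),\qquad\tau E\rho_\tau(X)\to0. \tag{A.5}$$

For a vector $v$ and a bounded Borel function $G$ with compact support,

$$\int G(x)\{1_A(x)-1_A(x-v)\}dx=\int_{\partial^*A}v^{\mathrm T}\nu(x)\int_0^1G(x+tv)\,dt\,d\mathcal H^{d-1}(x).$$

For smooth $G$ this follows from F3. It extends to Borel $G$ because both sides are integrals against Radon measures.

Let $|s_\tau|\le1$. In the double integral defining $E\{s_\tau(X)\rho_\tau(X)\}$, restrict to $|x|\le\tau^{1/2}$ and $|z|\le\tau^{1/2}$. The error is $o(1/\tau)$, because $E|X|^2<\infty$ and $\Psi$ is Schwartz. With $G_\tau=s_\tau p\,1\{|x|\le\tau^{1/2}\}$, we obtain

$$\tau E(s_\tau\rho_\tau)=\int_{\partial^*A}I_\tau\,d\mathcal H^{d-1}+o(1),$$

$$I_\tau(x)=\int_{|z|\le\tau^{1/2}}\Psi(z)\,z^{\mathrm T}\nu(x)\int_0^1G_\tau(x+tz/\tau)\,dt\,dz .$$

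The gradient bound in C1 gives $|I_\tau|\le Cp$, so dominated convergence applies.

If $s_\tau=1$, then $I_\tau(x)\to p(x)\int\Psi(z)z^{\mathrm T}\nu\,dz=0$. Now let $s_\tau=\operatorname{sign}\rho_\tau$. By F3, $\rho_\tau(x+z/\tau)\to\rho(z^{\mathrm T}\nu)$ locally in measure. The signs converge too, because $\rho\ne0$ almost everywhere. Hence, by Fubini's theorem,

$$I_\tau(x)\to p(x)\int F'(v)\int_0^v\operatorname{sign}\rho(w)\,dw\,dv=p(x)\|\rho\|_1 .$$

This proves (A.5).

*Upper bound.* Take $\tau^2=(1-\epsilon)\log n$ and apply Theorem 1(a) to $u_\tau$ with $N=2$. Then $E\psi^2\le n^{1-\epsilon^2}$. Let $h=n^{-\epsilon^2/2}$.

By (2) and Chebyshev's inequality, the numerator and denominator in (3) are within $n^{-c}$ of $E\{\bar\psi(X)f(\cdot|X)\}$ and $E\bar\psi$, outside an event of probability $O(n^{-c})$. On that event the loss is at most $D^2$. Projection does not increase the distance to $f_A$. It therefore remains to bound

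$$\|E\{w(X)f(\cdot|X)\}\|,\qquad w=\bar\psi/E\bar\psi-1_A/P_A.$$

Since $Ew=0$, this expectation is $E|w|/2$ times the difference of two mixtures of members of $\mathcal F$. Its norm is thus at most $D\,E|w|/2$. By (A.5),

$$E|w|\le\frac{E|\bar\psi-1_A|+|E\bar\psi-P_A|}{E\bar\psi}\le\frac{\{\pi/2+\epsilon+o(1)\}\mathrm{Per}(A)}{\tau P_A}.$$

As $\epsilon$ is arbitrary, the upper bound follows.

*Lower bound.* Split $\partial^*A$ into finitely many Borel pieces such that $\nu^{\mathrm T}e_j\ge1-\epsilon$ on the $j$th piece, for some unit vector $e_j$. By F3 and the area formula, almost every point $x$ of that piece has a $\delta>0$ for which

$$1_A(x+te_j)=1\{t>0\}\quad\text{for almost every }|t|<3\delta. \tag{A.6}$$

By inner regularity, we can choose compact subsets $\Gamma_j$ of the pieces and a single $\delta$ such that (A.6) holds on every $\Gamma_j$ and

$$\sum_j\int_{\Gamma_j}p\,d\mathcal H^{d-1}\ge(1-\epsilon)\mathrm{Per}(A).$$

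For fixed $j$, (A.6) makes the segments $\{x+te_j:|t|\le\delta\}$, $x\in\Gamma_j$, disjoint. After shrinking $\delta$, segments belonging to different $j$ are disjoint as well. On their union, Lebesgue measure is $\nu^{\mathrm T}e_j\,dt\,d\mathcal H^{d-1}(x)$.

Let $\eta\in C_c^\infty(-\delta,\delta)$ satisfy $0\le\eta\le1$ and $\eta(0)=1$. Define

$$v_\tau(x+te_j)=(1-\epsilon)\,p(x)\,\eta(t)\,\mathsf s_0(\tau t),\qquad x\in\Gamma_j,\ |t|\le\delta,$$

and let $v_\tau=0$ elsewhere. For small $\delta$, continuity gives $|v_\tau|\le(1-\epsilon/2)p$.

The Fourier series of $\mathsf s_0$ contains only nonzero integer frequencies. Hence the transform of $\eta(t)\mathsf s_0(\tau t)$ is negligible at frequencies of size at most $(1-\epsilon)\tau$. Integrating along the segments shows that $v_\tau^{\mathrm{ft}}$ is negligible on $|\xi|\le(1-\epsilon)\tau$.

Two integrations by parts give $\int_0^\infty\eta(t)\mathsf s_0(\tau t)dt=\pi/(2\tau)+O(\tau^{-2})$. By (A.6),

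$$\int_Av_\tau\ge\{(1-\epsilon)^3+o(1)\}\frac{\pi\,\mathrm{Per}(A)}{2\tau}.$$

Apply Theorem 1(b) at radius $(1-\epsilon)\tau$. It gives $g$ with $|g|\le1$ and $E\tilde g^2\le\exp\{-(1-\epsilon)^3\tau^2\}$, such that $\int_Agp-\int_Av_\tau$ is negligible. With $\tau^2=(1-\epsilon)^{-4}\log n$, we have $nE\tilde g^2\to0$. Now use (A.4), and let $\epsilon\to0$ and $\|\Delta\|\to D/2$. ∎

### A.4 Proof of Corollary 1

By C1, $p$ is comparable to $p(x)$ on an interval of length $1/(1+|x|)$ about $x$. Hence

$$p(x)\le C(1+|x|)\,\mathrm{pr}(|X|\ge|x|-1)\to0\quad\text{as }|x|\to\infty,$$

and $p$ is bounded and uniformly continuous.

Take $F$, $\tau$, and $h$ from the upper bound in A.3, and let $u_t(x)=F\{\tau(t-x)\}$. Since $F'$ is even, $Eu_t(X)=\mathrm{pr}(X\le t)+o(1/\tau)$ uniformly in $t$.

For each $t$ in a grid of spacing $\tau^{-2}$ on $[-\tau,\tau]$, construct $\psi_t$ from $u_t$ by Theorem 1(a). There are $O(\tau^3)$ grid points, so the stochastic bounds of A.3 hold for all of them outside an event of probability $O(n^{-c})$.

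For each quantile level, let $\widehat t$ be a grid point at which $n^{-1}\sum_i\psi_t(W_i)$ is closest to that level. Outside the exceptional event, $\widehat t$ is within $o(1/\tau)$ of the true quantile $t$. Thus

$$E|u_{\widehat t}(X)-u_t(X)|\le\|p\|_\infty\|F'\|_1|\widehat t-t|=o(1/\tau),$$

where $\widehat t$ is held fixed in the expectation.

Use $\psi=\psi_{\widehat t_2}-\psi_{\widehat t_1}$ in (3), with $\psi_{-\infty}=0$ and $\psi_\infty=1$ for outer groups. The bound on $E|w|$ in A.3 is unchanged. ∎

### A.5 Proof of Theorem 3

The target is $\int f(\cdot|x)\ell(dx)$. For $f_A$, take $\ell=1_Ap/P_A$ and $m=k+1$. For $f(\cdot|t)$, take $\ell$ to be the point mass at $t_1=t$, with $J=1$ and $m=k$. In both cases, as distributions,

$$\ell=\sum_{i=1}^J\left\{b_i(x)\frac{(x-t_i)_+^{m-1}}{(m-1)!}\right\}^{(k)}+b_0p . \tag{A.7}$$

Here $b_1,\dots,b_J\in C_c^\infty$, and $b_0$ is smooth and constant near each of $\pm\infty$.

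For the point mass, take $b_1=1$ near $t$. For $f_A$, note that the $k$-fold integral of $p\,1_{(t_i,\infty)}$ is

$$\frac{(x-t_i)_+^k}{k!}\cdot k\int_0^1(1-y)^{k-1}p\{t_i+y(x-t_i)\}dy .$$

Multiplying the second factor by a cutoff and by $\pm1/P_A$ gives $b_i$, with $|b_i(t_i)|=p(t_i)/P_A$.

Write $C_\ell=\sum_i|b_i(t_i)|$. We must show that the square root of the minimax risk is asymptotic to $M\mathsf K_mC_\ell(\log n)^{-m/2}$.

*Upper bound.* Define $u_\tau^0p$ by replacing each truncated power in (A.7), together with its factorial, by $\tau^{1-m}F_m\{\tau(x-t_i)\}$.

Let $g(x)$ be the inner product of $f(\cdot|x)$ with any unit vector of $L_2$. Then $|g^{(k)}|\le M$ almost everywhere. Integration by parts, F2, and dominated convergence give

$$\Big|\int g\,d\ell-E\{u_\tau^0(X)g(X)\}\Big|\le\{1+o(1)\}M\mathsf K_mC_\ell\,\tau^{-m},$$

uniformly in $g$.

The function $u_\tau^0$ is $b_0$ plus finitely many terms of the form $\chi(x)\tau^{a}F_m^{(j)}\{\tau(x-t_i)\}$, with fixed $\chi\in C_c^\infty$. Take a Schwartz kernel whose transform equals one near zero and vanishes outside $[-\epsilon,\epsilon]$. Convolve $b_0$ and each $\chi$ with this kernel at bandwidth $1/\tau$.

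This changes $u_\tau^0$ by a uniformly negligible amount. The result has polynomially bounded supremum norm and spectrum in $|\xi|\le(1+\epsilon)\tau$. Apply Theorem 1(a) with $N=m+1$ and $\tau^2=(1+\epsilon)^{-4}\log n$. Then $E\psi^2\le n^{1-c}$.

By (2), the estimator $T(\psi,n^{-c/2})$ has the bias just found, plus errors of smaller order. Let $\epsilon\to0$.

*Lower bound.* Fix $\Delta$ as in A.2. Let $\eta$ be a cutoff as in A.3, with the supports of the $\eta(\cdot-t_i)$ disjoint. Put

$$g^0(x)=\frac{(1-\epsilon)M}{\|\Delta\|\,\tau^k}\sum_{i=1}^J\eta(x-t_i)\,\mathsf s_k\{\tau(x-t_i)+\vartheta_i\}.$$

Then $g^0\to0$ uniformly, and $\|\Delta\|\,|(g^0)^{(k)}|\le\{1-\epsilon+o(1)\}M$ almost everywhere. Integration by parts gives

$$\int_{t_i}^\infty\eta(x-t_i)p(x)\,\mathsf s_k\{\tau(x-t_i)+\vartheta_i\}dx=-\frac{p(t_i)\,\mathsf s_{k+1}(\vartheta_i)}{\tau}+O(\tau^{-2}),$$

with the opposite sign for the integral to the left of $t_i$. For either target, F2 thus lets us choose the phases $\vartheta_i$ so that

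$$\|\Delta\|\int g^0d\ell=\{1-\epsilon+o(1)\}M\mathsf K_mC_\ell\,\tau^{-m}.$$

Since $p$ is smooth, the transform of $v_\tau=g^0p$ is negligible on $|\xi|\le(1-\epsilon)\tau$. Theorem 1(b) changes $g^0$ and its derivatives negligibly. The two resulting models therefore belong to $\mathcal M_k(M)$ for large $\tau$. Take $\tau^2=(1-\epsilon)^{-4}\log n$, apply (A.4), and let $\epsilon\to0$. ∎

### A.6 Proof of Theorem 4

Here $Z$ plays the role of $X$ in (2) and (A.4). Let $Bg=E\{g(Z)|W\}$, defined on $L_2(dz)$. The kernel of $B^*B$ is the standard bivariate normal density with correlation $rb$. It has the form (A.1) with

$$\cosh\theta=1/(rb),\qquad\omega=\coth\theta=(1-r^2b^2)^{-1/2}.$$

Its eigenvalues are therefore $c_0e^{-k\theta}$, $k\ge0$, for some $c_0>0$. The orthonormal eigenfunctions $e_k$ are rescaled Hermite functions, with generating function

$$\sum_ke_k(z)\frac{w^k}{\sqrt{k!}}=(\omega/\pi)^{1/4}\exp\{-\omega z^2/2+\sqrt{2\omega}\,zw-w^2/2\}.$$

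They satisfy $\|e_k\|_\infty\le C$ and $\|e_k\|_1\le C\|(1+|z|)e_k\|\le C(1+k)^{1/2}$.

Let $\ell$ be the density of $Z$ given $X\in A$, and put $\ell_k=\int\ell e_k$. Then $f_A=\int f^\circ(\cdot|z)\ell(z)dz$.

*The size of $\ell_k$.* Put

$$y=\omega(1-b),\qquad\alpha=\frac{1-y}{1+y},\qquad\lambda=\frac{\omega-1}{\omega+1}=e^{-2\theta}.$$

We have $0<y<\omega(1-rb)=\tanh(\theta/2)$. Hence $\alpha=e^{-\gamma\theta}$ with $\gamma\in(0,1)$ as in (7), and $\lambda<\alpha$.

Given $Z$, the variable $X$ is $\mathrm{Normal}(b^{1/2}Z,1-b)$. Completing the square in the generating function gives, for real $w$,

$$G(w):=\sum_k\ell_k\frac{w^k}{\sqrt{k!}}=c\,e^{\lambda w^2/2}\,\mathrm{pr}\{\varsigma(N_0+\mu w)\in A\}.$$

Here $N_0$ is standard normal, and

$$\varsigma^2=\frac{1+y}{1+\omega},\qquad\mu^2=\frac{2\omega b}{(1+\omega)(1+y)}=\lambda+\alpha .$$

Differentiation yields

$$G'(w)-\lambda wG(w)=\sum_{i=1}^Jc_i\exp\{x_i\sqrt\alpha\,w-\alpha w^2/2\},$$

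where the $c_i$ are nonzero and the $x_i=\mu t_i/(\varsigma\sqrt\alpha)$ are distinct.

Let $H_k$ be the Hermite polynomials that are orthonormal for the standard normal law. Comparing coefficients gives

$$\sqrt{k+1}\,\ell_{k+1}-\lambda\sqrt k\,\ell_{k-1}=\alpha^{k/2}d_k,\qquad d_k=\sum_ic_iH_k(x_i). \tag{A.8}$$

By Cramér's inequality the $d_k$ are bounded. Since $\lambda<\alpha$, induction in (A.8) gives $\ell_k^2\le C\alpha^k$.

For the reverse bound we use the recurrence $xH_k=\sqrt{k+1}H_{k+1}+\sqrt kH_{k-1}$. Let $a_k=\max\{|H_k(x_1)|,|H_{k+1}(x_1)|\}$. The recurrence gives $a_{k-1}\le(1+Ck^{-1/2})a_k$. Since $a_0\ge1$, it follows that $a_k\ge e^{-C\sqrt k}$.

Define an operator on sequences by $(\mathcal Td)_k=\sqrt{k+1}\,d_{k+1}+\sqrt k\,d_{k-1}$. It multiplies the sequence $H_k(x_i)$ by $x_i$. Thus $\prod_{i\ge2}(\mathcal T-x_i)d$ is a nonzero multiple of the sequence $H_k(x_1)$, and

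$$|H_k(x_1)|\le Ck^{(J-1)/2}\max_{|j-k|<J}|d_j| .$$

Together with (A.8), this shows that for every large $k$ there is a $j$ with

$$|j-k|\le J+1,\qquad\ell_j^2\ge\alpha^ke^{-C\sqrt k}.$$

*Lower bound.* Take $k=\lceil(\log n+\log\log n)/\theta\rceil$, and choose $j$ as above. Let $g=ce_j$, with a fixed $c$ small enough that $|g|\le1$. Then $nE\tilde g^2=O(ne^{-k\theta})\to0$, and (A.4) gives

$$R_n\ge c\,\ell_j^2\ge n^{-\gamma}e^{-C\sqrt{\log n}} .$$

The class also contains the models in which $f^\circ$ does not depend on $z$. There $W$ is independent of $S$, and the problem is ordinary density estimation over a Sobolev ball. The minimax MISE for that problem has exact order $n^{-2\beta/(2\beta+1)}$ (Schipper 1996).

*Upper bound.* Put $f_k=\int f^\circ(\cdot|z)e_k(z)dz$. The series $\sum_k\ell_ke_k$ converges to $\ell$ in $L_1$, so $f_A=\sum_k\ell_kf_k$.

Let $\psi_k=c_0^{-1}e^{k\theta}Be_k$. Then $B^*\psi_k=e_k$ and $E\psi_k^2(W)=c_0^{-1}e^{k\theta}$. Define

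$$\widehat f_A=\sum_{k\le(\log n)/\theta}\ell_k\,T(\psi_k,h_k),\qquad h_k=(e^{k\theta}/n)^{1/(2\beta+1)}. \tag{A.9}$$

By (2), $E\|T(\psi_k,h_k)-f_k\|^2\le C(1+k)(e^{k\theta}/n)^{2\beta/(2\beta+1)}$. Also $\|f_k\|^2\le C(1+k)$. Minkowski's inequality gives

$$\big(E\|\widehat f_A-f_A\|^2\big)^{1/2}\le C\sum_{k\ge0}(1+k)^{1/2}e^{-\gamma k\theta/2}\min(1,e^{k\theta}/n)^{\beta/(2\beta+1)} .$$

If $\gamma>2\beta/(2\beta+1)$, this is $O(n^{-\beta/(2\beta+1)})$. Otherwise it is $O\{n^{-\gamma/2}(\log n)^{3/2}\}$. ∎
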